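Claude

*Autonomous unpublished manuscript*

*Research article*

# A four-point convergence proof for the synchronous consensus multiplier method on fixed contact halfspaces

**Abstract:** We revisit the main convergence theorem of Xue and Chen for cooperative disk packing. It concerns an exact synchronous local/copy multiplier iteration with fixed contact halfspaces, strongly convex costs, positive weights, and a saddle. We prove the full theorem by applying one four-point identity to a single agent. The old saddle distance, the new distance with its cross term, and the increments are read from the sides of a quadrilateral. Local optimality bounds the product of its diagonals. The copy minimization plays no part in this calculation. As a consequence, convergence persists for approximate dual copy solves with summable feasibility and complementarity residuals. A short classical proof of the accompanying normal-refresh theorem, which requires a feasible start and uniform strict points, is also included.

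**Keywords:** alternating direction method of multipliers; four-point identity; saddle distance; reverse-convex constraints; distributed optimization

**Mathematics Subject Classification:** 90C25, 90C26, 65K05

## 1. Introduction

Let $N$ agents with linear dynamics plan trajectories along which their disks must not overlap. Replacing each clearance condition by a halfspace gives a convex program. Xue and Chen [1] solve it by a proximal alternating direction method of multipliers (ADMM) with agent-wise weights. Their main convergence result [1, Thm. 6.6] gives an explicit decrease of a weighted saddle distance, a multiplier bound, and convergence of all iterates.

The work in such a theorem lies in the decrease inequality. A usual derivation adds the optimality conditions of both blocks, regroups the multiplier terms, expands several inner products, and cancels what is not needed. We show that the blocks need not be combined. With a suitable choice of four points, one identity produces the required terms and no others.

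The paper provides the following.

1. A self-contained proof of [1, Thm. 6.6], with the same constants and no added hypothesis. The decrease inequality is obtained for each agent separately (Theorem 6.3).
2. Convergence in the same setting when the copy program is solved approximately through its dual, with summable stopping residuals (Corollary 6.5).
3. For completeness, a proof of the outer theorem [1, Thm. 6.17] under its original assumptions of exact solves, a feasible start, and uniform strict points (Theorem 6.7).

## 2. Main results

Sections 4 and 5 fix the program and the iteration and record their first-order conditions. Section 6 states and proves the main theorem. That proof cites no lemma of [1] and no convergence theorem. The two supplementary results are stated in Sections 6.1 and 6.2 and proved in the Appendix.

## 3. Related work

Saddle-distance arguments for ADMM are classical [2, 3]. For a common penalty, the summed decrease below, without its nonnegative cross term, is a case of inequality (20) of Chen, Sun, and Toh [4]. They derive it from an estimate in [3]. Xue and Chen describe their own proof as a combination of the saddle inequalities, strong convexity, and the three-point identity.

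The closest direct argument we know is that of Banert, Boţ, and Csetnek [5]. Svaiter [6] and Lu and Yang [7] gave deliberately simplified proofs of related statements. Table 1 compares the algebra needed once the first-order conditions are known.

**Table 1.** Derivations of the one-step estimate.

| Work | Preparation | Passage to squared norms | Outcome |
|---|---|---|---|
| Banert et al. [5, Thm. 15]ᵃ | add both blocks; regroup multiplier terms | four three-point identities; cancel two pairs of terms | summed decrease |
| Svaiter [6, Lemma 3.1] | split and recombine inner products from both blocks | one three-point identity; complete a square | decrease without linear maps or proximal terms |
| Lu–Yang [7] | reorder the updates; verify a block-matrix inclusion | one three-point identity | ergodic bound in a different seminorm, without proximal terms |
| This paper | choose four points for one agent | one four-point identity; expand one square | full inequality of [1], agent by agent |

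ᵃ Counted after removing the smooth term, the second proximal term, and the variable metrics, which are not needed here.

The ingredients are not new. He and Yuan [8] use the four-point identity on full primal-dual vectors and an auxiliary sequence. Bauschke and Moursi [9] give Douglas–Rachford identities that display the two monotonicity products separately. Dissipativity analyses [10, 11] also treat the parts of ADMM separately. Our final step, which recenters the distance at a cluster point, is the standard Fejér–Opial argument [12]. The contribution here is the choice of quadrilateral and the resulting reduction to one local step.

Summable errors in ADMM go back to Eckstein and Bertsekas [13], and the dual copy solver is Hildreth's [14]. The outer proof follows the usual inner-approximation argument [15, 16].

## 4. The fixed-halfspace contact program

All spaces are finite-dimensional and Euclidean. Agent $i$ has a variable $z_i$ in a closed convex set $\mathcal Z_i$, a differentiable cost $f_i$ that is convex on $\mathcal Z_i$, and positions $P_iz_i$. It holds a copy $y_i$ of these positions. With $P=\operatorname{diag}(P_i)$, the program is

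$$
\min_{z,y}\ \sum_i f_i(z_i)\qquad\text{s.t.}\quad z_i\in\mathcal Z_i,\quad y\in\mathcal Y,\quad Pz=y. \tag{4.1}
$$

In [1], $\mathcal Y$ is the intersection of the fixed contact halfspaces $(n_e^t)^\top(y_i^t-y_j^t)\ge d_{ij}$. Here it may be any nonempty closed convex set.

If the dynamics are eliminated, $z_i$ is the input sequence and the positions take the affine form $Pz+q$. Replacing $y$ by $y-q$ and $\mathcal Y$ by $\mathcal Y-q$ restores (4.1) and changes no residual or distance. Thus both coordinate versions of [1, Thm. 6.6] are covered.

By convexity, a triple $(z^\star,y^\star,\lambda^\star)$ with $z_i^\star\in\mathcal Z_i$ and $y^\star\in\mathcal Y$ is a saddle of the Lagrangian $\sum_i f_i(z_i)+\langle\lambda,Pz-y\rangle$ exactly when $Pz^\star=y^\star$ and

$$
\langle\nabla f_i(z_i^\star)+P_i^\top\lambda_i^\star,\ w-z_i^\star\rangle\ge0\qquad(w\in\mathcal Z_i,\ 1\le i\le N), \tag{4.2}
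$$

$$
\langle\lambda^\star,\ v-y^\star\rangle\le0\qquad(v\in\mathcal Y). \tag{4.3}
$$

The augmented Lagrangian has the same saddles, because its convex penalty has zero gradient where $Pz=y$.

## 5. The proximal multiplier iteration

**Algorithm 5.1** (Synchronous iteration of [1]). From any $(z^0,y^0,\lambda^0)$, repeat the following steps, with every agent updating.

1. $\displaystyle z_i^{k+1}=\operatorname*{argmin}_{z_i\in\mathcal Z_i}\Big\{f_i(z_i)+\tfrac{\rho_i}{2}\|P_iz_i-y_i^k+\lambda_i^k/\rho_i\|^2+\tfrac{\gamma_i}{2}\|z_i-z_i^k\|^2\Big\}$.
2. $\displaystyle y^{k+1}=\operatorname*{argmin}_{y\in\mathcal Y}\sum_i\Big\{\langle\lambda_i^k,P_iz_i^{k+1}-y_i\rangle+\tfrac{\rho_i}{2}\|P_iz_i^{k+1}-y_i\|^2\Big\}$.
3. $\lambda_i^{k+1}=\lambda_i^k+\rho_i(P_iz_i^{k+1}-y_i^{k+1})$.

Put $e_i^k=\gamma_i(z_i^{k+1}-z_i^k)+\rho_iP_i^\top(P_iz_i^{k+1}-y_i^k)$. The first-order condition of step 1 is

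$$
\langle\nabla f_i(z_i^{k+1})+P_i^\top\lambda_i^k+e_i^k,\ w-z_i^{k+1}\rangle\ge0\qquad(w\in\mathcal Z_i). \tag{5.1}
$$

The objective of step 2 has gradient $-\lambda^{k+1}$ at $y^{k+1}$, so

$$
\langle\lambda^{k+1},\ v-y^{k+1}\rangle\le0\qquad(v\in\mathcal Y). \tag{5.2}
$$

## 6. Convergence and stationarity

**Assumption 6.1** (Sets and costs). *The sets $\mathcal Z_i$ and $\mathcal Y$ are nonempty, closed, and convex. Each $f_i$ is continuously differentiable, and for some $\mu_i>0$,*

$$
\langle\nabla f_i(z)-\nabla f_i(w),\,z-w\rangle\ge\mu_i\|z-w\|^2\qquad(z,w\in\mathcal Z_i).
$$

**Assumption 6.2** (Weights). *The numbers $\rho_i$ and $\gamma_i$ are fixed and positive.*

The hypotheses of [1, Thm. 6.6] imply both assumptions. Under them, steps 1 and 2 minimize continuous strongly convex functions over nonempty closed convex sets, so the iteration is well defined.

**Theorem 6.3** (Convergence of the synchronous iteration). *Let Assumptions 6.1 and 6.2 hold, and let $(z^\star,y^\star,\lambda^\star)$ be any saddle of* (4.1)*. For the iterates of Algorithm 5.1, define*

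$$
\begin{aligned}
D_i^k&=\frac{\gamma_i}{2}\|z_i^k-z_i^\star\|^2+\frac{\rho_i}{2}\|y_i^k-y_i^\star\|^2+\frac1{2\rho_i}\|\lambda_i^k-\lambda_i^\star\|^2,\qquad D^k=\sum_iD_i^k,\\
S_i^k&=\frac{\gamma_i}{2}\|z_i^{k+1}-z_i^k\|^2+\frac{\rho_i}{2}\|P_iz_i^{k+1}-y_i^k\|^2 .
\end{aligned}
$$

*(i) For every agent $i$ and every $k\ge0$,*

$$
D_i^k-D_i^{k+1}\ \ge\ \mu_i\|z_i^{k+1}-z_i^\star\|^2+S_i^k+\langle\lambda_i^{k+1}-\lambda_i^\star,\ y_i^{k+1}-y_i^\star\rangle. \tag{6.1}
$$

*(ii) The summed cross term $\langle\lambda^{k+1}-\lambda^\star,y^{k+1}-y^\star\rangle$ is nonnegative. Hence $D^k$ is nonincreasing and*

$$
0\le\sum_i\frac1{2\rho_i}\|\lambda_i^k-\lambda_i^\star\|^2\le D^k\le D^0 .
$$

*(iii) The sum $\sum_{k,i}S_i^k$ is finite, $z^k\to z^\star$, $y^k\to y^\star$, and $\lambda^k\to\bar\lambda$, where $(z^\star,y^\star,\bar\lambda)$ is a saddle.*

The sum of (6.1) over $i$ is exactly inequality (6.3) of [1].

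*Proof.* (i) Drop the index $i$, and let a hat denote the difference from the saddle, as in $\hat z^k=z^k-z^\star$. Give pairs the inner product $[(z,y),(z',y')]=\gamma\langle z,z'\rangle+\rho\langle y,y'\rangle$, with norm $|\cdot|$. Take the quadrilateral with vertices $0$ and

$$
a=(\hat z^k,\ \hat y^k),\qquad b=(\hat z^{k+1},\ P\hat z^{k+1}),\qquad c=b+(0,\ \hat\lambda^k/\rho).
$$

Since $Pz^\star=y^\star$, step 3 says that $c=(\hat z^{k+1},\ \hat y^{k+1}+\hat\lambda^{k+1}/\rho)$. The four-point identity, valid for any $a,b,c$ by expansion, therefore reads

$$
\underbrace{|a|^2+|c-b|^2}_{2D_i^k}\ -\underbrace{|c|^2}_{2D_i^{k+1}+2\langle\hat\lambda^{k+1},\,\hat y^{k+1}\rangle}-\ \underbrace{|b-a|^2}_{2S_i^k}\ =\ 2\,[a-c,\ b]. \tag{6.2}
$$

Adding (5.1) at $w=z^\star$ to (4.2) at $w=z^{k+1}$ bounds the right side:

$$
[a-c,\ b]=-\langle e^k+P^\top\hat\lambda^k,\ \hat z^{k+1}\rangle\ \ge\ \langle\nabla f(z^{k+1})-\nabla f(z^\star),\ \hat z^{k+1}\rangle\ \ge\ \mu\|\hat z^{k+1}\|^2 .
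$$

This proves (6.1).

(ii) Add (5.2) at $v=y^\star$ to (4.3) at $v=y^{k+1}$ to obtain the sign. Then sum (6.1) over $i$.

(iii) Summing also over $k$ gives $\sum_{k,i}\big(\mu_i\|z_i^{k+1}-z_i^\star\|^2+S_i^k\big)\le D^0$. Hence $z^k\to z^\star$, $y^k\to Pz^\star=y^\star$, and $e^k\to0$. By (ii), some subsequence $\lambda^{k_j}$ converges to a limit $\bar\lambda$. Let $j\to\infty$ in (5.1) with $k=k_j$ and in (5.2) with $k+1=k_j$. The limits are (4.2) and (4.3) for $\bar\lambda$, so $(z^\star,y^\star,\bar\lambda)$ is a saddle. The distance $D^k$ formed with this saddle is nonincreasing by (ii) and tends to zero along $k_j$. It therefore tends to zero, and $\lambda^k\to\bar\lambda$. ∎

*Remark 6.4* (Scope of the proof). Part (i) uses only steps 1 and 3, so (6.1) holds however $y^{k+1}$ is chosen. The proof does not use quadratic costs, Lipschitz gradients, compact local sets, or rank conditions.

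### *6.1. Approximate solution of the joint copy program*

Write the contact halfspaces as $\mathcal Y=\{y:By\ge d\}$, with rows $B_\ell$ for $1\le\ell\le m$, and put $R=\operatorname{diag}(\rho_iI)$. Whenever the neighbor solver of [1, Sec. 6.1] is stopped, its output has the form

$$
y^{k+1}=Pz^{k+1}+R^{-1}(\lambda^k+B^\top\nu^{k+1}),\qquad\nu^{k+1}\ge0. \tag{6.3}
$$

The residual monitored by that solver is

$$
\varepsilon_k=\max_\ell\ \max\big\{(d_\ell-B_\ell y^k)_+,\ |\nu_\ell^k(B_\ell y^k-d_\ell)|\big\},\qquad k\ge1.
$$

The theorem in [1] requires exact copy solves. By Remark 6.4, only the estimates that involve step 2 have to be revisited.

**Corollary 6.5** (Summable copy residuals). *Assume the hypotheses of Theorem 6.3 with $\mathcal Y=\{y:By\ge d\}$. Replace step 2 by any rule of the form* (6.3) *with $\sum_k\varepsilon_k<\infty$. Then conclusions (i) and (iii) still hold.*

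The proof is in Appendix A.1.

### *6.2. Normal refresh and stationarity for the disks*

Let $U$ be a nonempty compact polyhedron and $F$ a continuously differentiable convex function. Let the separations $\Delta_\ell(u)$ be affine, and let $d_\ell>0$. The disk program minimizes $F$ over $U$ subject to $g_\ell(u)=d_\ell^2-\|\Delta_\ell(u)\|^2\le0$ for $1\le\ell\le m$. For $\kappa>0$, the outer iteration is

$$
\begin{aligned}
s_\ell^r(u)&=\Big\langle\frac{\Delta_\ell(u^r)}{\|\Delta_\ell(u^r)\|},\ \Delta_\ell(u)\Big\rangle-d_\ell,\\
u^{r+1}&=\operatorname*{argmin}_{u\in U,\ s^r(u)\ge0}\Big\{F(u)+\frac\kappa2\|u-u^r\|^2\Big\}.
\end{aligned} \tag{6.4}
$$

**Assumption 6.6** (Uniform strict points). *For some $\sigma>0$ and every $r$, some $w^r\in U$ satisfies $s_\ell^r(w^r)\ge\sigma$ for all $\ell$.*

**Theorem 6.7** (Stationarity under normal refresh). *Let $u^0\in U$ satisfy all disk constraints, let* (6.4) *be solved exactly, and let Assumption 6.6 hold. Then all iterates satisfy the disk constraints, and*

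$$
F(u^r)-F(u^{r+1})\ge\frac\kappa2\|u^{r+1}-u^r\|^2 .
$$

*The increments are square-summable, and the contact multipliers of the subproblems are uniformly bounded. Every cluster point is a Karush–Kuhn–Tucker (KKT) point of the disk program, with active constraints of $U$ allowed.*

The proof is in Appendix A.2.

## 7. An exact test

The constants in (6.1) can be checked by hand. Take one scalar agent with $f(z)=z^2/2$, $\mathcal Z=[-3,3]$, $\mathcal Y=[1,\infty)$, and $P=\rho=\gamma=\mu=1$. The saddle is $(1,1,-1)$. One step from $(2,2,0)$ gives $(4/3,4/3,0)$, and

$$
D^0-D^1=\frac32-\frac{11}{18}=\frac19+\frac29+\frac29+\frac13 .
$$

The four terms on the right are the strong-convexity term, the two parts of $S^0$, and the cross term. Equality holds with all four positive, so no single coefficient in (6.1) can be increased.

## 8. Discussion

The vertices $0,a,b,c$ follow the order of the computation. Their second components, measured from $y^\star$, are the optimal copy, the old copy, the new positions, and the new positions shifted by the scaled multiplier error. The first components carry the proximal term, which therefore needs no identity of its own. The dual step gives a second description of $c$, so the multiplier needs none either.

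This also explains why heterogeneous weights cause no difficulty. Each agent satisfies (6.1) in its own metric. The agents interact only through the cross terms, which contain no weights.

## 9. Limitations

The simplification concerns the decrease inequality. The subsequence argument and the proof of Theorem 6.7 are classical. The derivations of this inequality rest on the same underlying quadratic identity, so Table 1 compares the work needed to reach it and is not a formal minimality claim. The separate appendix of [1] was not available to us, and our comparison with that proof relies on its description in the main text.

No result here covers delayed updates, normals that change during an inner solve, or convergence rates. Corollary 6.5 keeps the local steps exact. We do not reprove the convergence of the neighbor solver or the jammed-polygon results of [1].

## 10. Conclusion

For the exact synchronous iteration with fixed halfspaces, strongly convex costs, and a saddle, the decrease inequality of Xue and Chen follows from one four-point identity per agent. Copy optimality gives the sign of the summed cross term. Recentering at a cluster point then yields their full convergence theorem.

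## Appendix A. Proofs of the supplementary results

Both proofs use Farkas' lemma in the following form (see [17, Lemma 12.4]). If $x$ belongs to a polyhedron $\{v:Hv\ge h\}$ and $\langle p,v-x\rangle\le0$ throughout that polyhedron, then $p=-H^\top\nu$ for some $\nu\ge0$ with $\langle\nu,Hx-h\rangle=0$.

### *A.1. Proof of Corollary 6.5*

Part (i) holds by Remark 6.4. Step 3 and (6.3) give $\lambda^k=-B^\top\nu^k$ for $k\ge1$. Hence, for $v\in\mathcal Y$,

$$
\langle\lambda^k,v-y^k\rangle=\langle\nu^k,By^k-d\rangle-\langle\nu^k,Bv-d\rangle\le m\varepsilon_k. \tag{A.1}
$$

By (4.3) and Farkas' lemma, $\lambda^\star=-B^\top\nu^\star$ with $\nu^\star\ge0$ and $\langle\nu^\star,By^\star-d\rangle=0$. Thus

$$
\langle\lambda^\star,y^k-y^\star\rangle=\langle\nu^\star,d-By^k\rangle\le\|\nu^\star\|_1\varepsilon_k .
$$

Adding (A.1) at $v=y^\star$ gives $\langle\lambda^k-\lambda^\star,y^k-y^\star\rangle\ge-K\varepsilon_k$, where $K=m+\|\nu^\star\|_1$. Summation of (6.1) now yields, for $n>p\ge0$,

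$$
D^n+\sum_{k=p}^{n-1}\sum_i\big(\mu_i\|z_i^{k+1}-z_i^\star\|^2+S_i^k\big)\le D^p+K\sum_{k>p}\varepsilon_k. \tag{A.2}
$$

With $p=0$, this bounds $\lambda^k$ and $\sum_{k,i}S_i^k$, and it gives $z^k\to z^\star$, $y^k\to y^\star$, and $e^k\to0$. Choose a subsequence $\lambda^{k_j}\to\bar\lambda$. Limits in (5.1) and (A.1) show that $(z^\star,y^\star,\bar\lambda)$ is a saddle. Apply (A.2) to this saddle, with its own constant $K$ and with $p=k_j$. The right side tends to zero as $j\to\infty$, so $\lambda^n\to\bar\lambda$. ∎

### *A.2. Proof of Theorem 6.7*

Suppose $u^r$ is disk-feasible. Then $s^r$ is defined, and $s_\ell^r(u)\le\|\Delta_\ell(u)\|-d_\ell$, with equality at $u=u^r$. Hence $u^r$ is admissible in (6.4), the minimizer $u^{r+1}$ exists, and it is disk-feasible. Comparing the objective at these two points gives the stated decrease. Since $F$ is bounded on $U$, the increments are square-summable.

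Put $G^r=\nabla F(u^{r+1})+\kappa(u^{r+1}-u^r)$. A contact multiplier is a vector $\nu^r\ge0$ with $\langle\nu^r,s^r(u^{r+1})\rangle=0$ and

$$
\Big\langle G^r-\sum_\ell\nu_\ell^r\nabla s_\ell^r,\ w-u^{r+1}\Big\rangle\ge0\qquad(w\in U).
$$

One exists by Farkas' lemma. Since $s^r$ is affine, every contact multiplier satisfies

$$
\langle\nu^r,s^r(w)\rangle\le\langle G^r,\ w-u^{r+1}\rangle\qquad(w\in U). \tag{A.3}
$$

Taking $w=w^r$ gives $\sigma\|\nu^r\|_1\le\delta\,(\max_U\|\nabla F\|+\kappa\delta)$, where $\delta=\operatorname{diam}U$.

Let $\bar u$ be a cluster point. It is disk-feasible, so the function $\bar s$ obtained by using $\bar u$ in (6.4) is defined. Along a subsequence, $u^r\to\bar u$, $u^{r+1}\to\bar u$, and $\nu^r\to\bar\nu\ge0$. Then (A.3) becomes

$$
\langle\bar\nu,\bar s(w)\rangle\le\langle\nabla F(\bar u),\ w-\bar u\rangle\qquad(w\in U).
$$

Since $\bar s(\bar u)\ge0$, the choice $w=\bar u$ shows that $\bar\nu_\ell>0$ only if $\|\Delta_\ell(\bar u)\|=d_\ell$. For those indices, $\bar s_\ell(w)=-\langle\nabla g_\ell(\bar u),w-\bar u\rangle/(2d_\ell)$. The numbers $\xi_\ell=\bar\nu_\ell/(2d_\ell)\ge0$ therefore satisfy

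$$
\xi_\ell\,g_\ell(\bar u)=0,\qquad\Big\langle\nabla F(\bar u)+\sum_\ell\xi_\ell\nabla g_\ell(\bar u),\ w-\bar u\Big\rangle\ge0\quad(w\in U).
$$

These are the KKT conditions, with the active local constraints represented by the normal cone of $U$. ∎
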